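\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PSD}{\mathbb{S}_+}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\rk}{\operatorname{rk}_{\mathrm{psd}}}
\newcommand{\tr}{\operatorname{tr}}

\title{Semidefinite Lifted Networks Certify Boolean Circuits\\ at Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted regression/reconstruction networks (LRRNs) are Lipschitz continuous by design, so their output certifies a Euclidean radius of robustness. We show that on Boolean inputs this guarantee costs only a polynomial in size, provided activations may be constrained to the positive semidefinite cone. Every function with a Boolean circuit of size $s$ is computed by such an LRRN with one hidden layer and $s^{O(1)}$ units, whose certified radius is arbitrarily close to the optimal value $1/2$. Spectrally normalized feed-forward networks that apply the ReLU to eigenvalues reach radius $1/2-\varepsilon$ with $(s/\varepsilon)^{O(1)}$ units. Both results follow from a characterization of circuit size: for a non-constant $F$ on $n$ bits, it is polynomially equivalent to $n$ plus the positive semidefinite rank of the matrix $d_H(a,b)-1$, where $F(a)=1$, $F(b)=0$ and $d_H$ is the Hamming distance. We also treat real-valued data, with a dimension-dependent loss in the radius. Assuming one-way functions, we show that on the unit ball the threshold margin for efficient distribution-free learning of these networks is $1/\sqrt2$.
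\end{abstract}

\section{Introduction}

A classifier that is 1-Lipschitz by construction needs no verification: an output of magnitude $\mu$ shows that no perturbation shorter than $\mu$ changes the decision. H{\o}ier and Zach~\cite{hz} obtain such classifiers from convex energies in which each layer both predicts its successor and reconstructs its predecessor. Their aim is a robust model that remains as powerful as an ordinary network. Recent universality theorems~\cite{goujon,murari} show that Lipschitz constraints lose no functions when size is unlimited. They do not say whether a function that is \emph{cheap} to compute is also cheap to compute with a certificate. The obstacle is the reuse of intermediate results. A non-expansive layer cannot duplicate a signal without attenuating it, and a gate-by-gate simulation of a circuit can lose a constant factor of the radius at every level.

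In this work we remove that loss on Boolean inputs. The model of~\cite{hz} allows any closed convex set of activations, and we choose the cone of positive semidefinite (psd) matrices. With this choice one hidden layer of polynomial size simulates any circuit, of any depth, with a certified radius arbitrarily close to the optimum (Corollary~\ref{cor:main}). To our knowledge no polynomial size bound was known for general circuits, even for an inverse polynomial radius.

The proof reads a lifted layer as a factorization of the slack in the Lipschitz inequality. Our main theorem is that the slack matrix $d_H(a,b)-1$ of a Boolean function has psd rank polynomial in its circuit size (Theorem~\ref{thm:main}). The converse holds as well. Hence circuit size, this psd rank, and the sizes of certified semidefinite networks with and without feedback all agree up to polynomials (Theorem~\ref{thm:equiv}). These are existence results with large exponents, and they rely on the psd cone. Whether the coordinate-wise ReLU also permits polynomial size is left open.

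\section{Related Work}

\paragraph{Networks that are Lipschitz by design}
Limitations of layer-wise Lipschitz bounds are studied in~\cite{huster,anil,leino}, and for Boolean functions in the $\ell_\infty$ norm in~\cite{zhang}. Goujon~\cite{goujon} and Murari, Furuya and Sch\"onlieb~\cite{murari} prove that spectrally normalized ReLU networks approximate all 1-Lipschitz maps. The construction in~\cite{goujon} uses one affine piece per data point, hence $2^n$ pieces on the cube. It obtains a Lipschitz map from convex potentials, as does the explicit Kirszbraun formula of~\cite{agm}, and our Lemma~\ref{lem:lrrn} uses the same idea. Rectification of eigenvalues appears as a network layer in~\cite{spdnet}. The hardness of learning robust classifiers, without a certificate, is shown in~\cite{bubeck,dnv}.

\paragraph{Factorizations and circuits}
Linear and semidefinite lifts of polytopes correspond to non-negative and psd factorizations~\cite{yannakakis,fiorini,gpt}, and lifts are related to network size in~\cite{hl}. The matrix $d_H-1$ was considered by Hrube\v{s}~\cite{hrubes12}, who bounds its non-negative rank in terms of \emph{formula} size; see also~\cite{kw,gjw}. For circuits he bounds the non-negative rank of $d_H-\varepsilon$ when $\varepsilon>0$ is sufficiently small~\cite{hrubes20}. We obtain $\varepsilon=1$ for circuits by passing to psd rank.

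\paragraph{Codes in convex relaxations}
The idea of encoding the wires of a circuit, in order to stop errors from doubling in a convex relaxation, is due to Kalai, Raz and Rothblum~\cite{krr}. Kalai, Raz and Regev~\cite{krregev} use it to build linear programs of quasi-polynomial size. These works rely on low-degree extensions. We instead combine an expander code~\cite{tanner,ss} with an expander walk~\cite{aks}, as in constructions of small-bias spaces~\cite{nn}. The new point is that the soundness of this test has a psd factorization of polynomial size.

\section{Semidefinite Lifted Networks}

We use the energy of~\cite{hz} with full reconstruction terms,
\begin{equation}\label{eq:energy}
E(z;x)=\frac12\sum_{k=0}^{L-1}\Big(\norm{z_{k+1}-W_kz_k-b_k}^2+\norm{W_k^Tz_{k+1}-z_k-c_k}^2\Big),
\end{equation}
where $z_0=(x,0)$ is the input, possibly padded with zeros, and $z_k\in\sC_k$. The weights and biases are arbitrary. The output is $f(x)=\ip{v}{z_L^*(x)}+v_0$, where $z^*(x)$ minimizes the energy and $\norm v\le1$. In a \emph{semidefinite LRRN} each $\sC_k$ has the form $\R^p\times\PSD^{r_1}\times\dots\times\PSD^{r_l}$. Here $\PSD^r$ is the cone of psd $r\times r$ matrices with the Frobenius inner product. Blocks of order one are ReLU-type units.

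A \emph{semidefinite feed-forward network} alternates affine maps of spectral norm at most one with projections onto such cones. On a matrix block the projection $P\mapsto P_+$ applies the ReLU to the eigenvalues. The \emph{size} of a network is the total dimension of its layers, including the input. Both kinds of network are 1-Lipschitz (\cite{hz}; see also Lemma~\ref{lem:converse}).

A network \emph{certifies radius $\mu$} for two classes $X_1,X_0$ if $f\ge\mu$ on $X_1$ and $f\le-\mu$ on $X_0$. For $F:\{0,1\}^n\to\{0,1\}$ we take $X_i=F^{-1}(i)$. Throughout, $n\ge2$ and $F$ is non-constant. Two neighbouring vertices then have different labels, so $\mu\le1/2$. Circuits have gates with two inputs, and their size counts inputs and gates.

\subsection{Motivation: Lipschitz continuity as a factorization}

A \emph{kernel} is a real function $M$ on a product $X\times Y$ of finite sets, viewed as a matrix. Its psd rank $\rk M$ is the least $r$ such that $M(x,y)=\ip{U_x}{V_y}$ with $U_x,V_y\in\PSD^r$. Products and powers of kernels are entry-wise. We use the following standard rules without further mention.

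\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(a)] $\rk(M+N)\le\rk M+\rk N$ and $\rk(MN)\le\rk M\cdot\rk N$.
\item[(b)] $\rk(M^2)\le\operatorname{rank}M$.
\item[(c)] If $M\ge0$ has at most $q$ distinct rows, then $\rk M\le q$.
\item[(d)] The psd rank does not increase under non-negative scaling, under deletion or repetition of rows and columns, or when $M$ is set to zero outside a rectangle $X'\times Y'$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) take direct sums and Kronecker products. For (b), $\ip uv^2=\ip{uu^T}{vv^T}$. For (c) take diagonal matrices indexed by the distinct rows. For (d) scale, delete, repeat or zero the factors.
\end{proof}

For a finite set $X\subset\R^n$ and $g:X\to\R$, define the \emph{slack kernel}
\[
S_g(x,y)=\norm{x-y}^2-(g(x)-g(y))^2 .
\]
It is non-negative exactly when $g$ is 1-Lipschitz. A factorization of it yields a lifted network.

\begin{lemma}\label{lem:lrrn}
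Let $\rk S_g\le r$. For every $\varepsilon>0$ there is a semidefinite LRRN with $L=1$ and $\sC_1=\R^{n+2}\times\PSD^r$, of size $O(n+r^2)$, such that $|f-g|\le\varepsilon$ on $X$.
\end{lemma}
\begin{proof}
Write $S_g(x,y)=\ip{U_x}{V_y}$ and $t_x=\norm x^2-g(x)^2$. For $w,\eta>0$ put $\alpha=w/(1+w^2)$, $\kappa=\sqrt{\alpha w}$ and
\[
z_x=(\alpha x,\ \kappa g(x),\ \eta t_x,\ \eta U_x)\in\sC_1 .
\]
Let $\mathcal A=\{z:Qz=c\}$ be the affine hull of these points, described by at most $\dim z$ equations. For $z=(p,q,t,U)$ define
\[
E_0(z;x)=\tfrac12\norm{p-wx}^2+\tfrac12\norm{wp-x}^2+\tfrac12q^2+\tfrac12\Big(t+\frac{\kappa^2}{2\eta}\Big)^2+\tfrac12\norm U^2 .
\]
Pad the input with one zero per equation. Choose $W_0$ with $W_0^Tz=(wp,\omega Qz)$, and set $b_0=(0,0,-\kappa^2/(2\eta),0)$ and $c_0=(0,\omega c)$. Then Eq.~\ref{eq:energy} equals $E_0+\frac{\omega^2}{2}\norm{Qz-c}^2$. As $\omega\to\infty$ its minimizers stay bounded, and each of their limit points minimizes $E_0$ on $\sC_1\cap\mathcal A$. They therefore converge to the unique such minimizer $\bar z$.

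The gradient of $E_0(\cdot\,;x)$ at $z_x$ is $\nu_x+\eta(0,0,t_x,U_x)$, where $\nu_x=(-wx,\kappa g(x),\kappa^2/(2\eta),0)$. Expanding gives
\[
\ip{\nu_x}{z_y-z_x}=\frac{\kappa^2}{2}S_g(y,x)=\frac{\kappa^2}{2\eta}\ip{\eta U_y}{V_x}\qquad(y\in X).
\]
The outer expressions are affine in $z_y$. Hence $\ip{\nu_x}{z-z_x}=\frac{\kappa^2}{2\eta}\ip U{V_x}\ge0$ for all $z=(p,q,t,U)\in\sC_1\cap\mathcal A$. Since $E_0$ is 1-strongly convex and $\bar z$ is optimal,
\[
\norm{\bar z-z_x}^2\le\ip{\nabla E_0(\bar z)-\nabla E_0(z_x)}{\bar z-z_x}\le\eta\,\norm{(t_x,U_x)}\,\norm{\bar z-z_x}.
\]
Let the output be the coordinate $q$. The set $X$ is finite, and $\kappa\to1$ as $w\to\infty$. It suffices to choose $w$ large, then $\eta$ small, then $\omega$ large.
\end{proof}

Suppose that $g=\mu$ on $X_1$ and $g=-\mu$ on $X_0$. Within each class, $S_g$ is a sum of $n$ squares of kernels of rank at most two. Therefore
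\begin{equation}\label{eq:blocks}
\rk S_g\le4n+2\,\rk\big(\norm{a-b}^2-4\mu^2\big)_{a\in X_1,\,b\in X_0}.
\end{equation}
For a Boolean function and $\mu=1/2$, the matrix to be factored is thus
\[
M_F(a,b)=d_H(a,b)-1,\qquad F(a)=1,\quad F(b)=0 .
\]

Given a circuit for $F$, let $\Delta_t(a,b)\in\{0,1\}$ indicate that wire $t$ takes different values on $a$ and $b$. A gate $t$ with inputs $i,j$ satisfies $\Delta_t\le\Delta_i+\Delta_j$. Unrolling these inequalities only certifies $d_H\ge2^{-\mathrm{depth}}$. The indicator that \emph{all} wires so far agree loses nothing at a gate, but it has rank $2^n$ on the cube. We need a substitute of low rank whose accuracy can itself be certified.

\subsection{An equality test with a small certificate}

We identify a function $\phi:\F_2^m\to\R$ with the kernel $(u,u')\mapsto\phi(u+u')$. In real expressions a bit $e_i$ of $e\in\F_2^m$ is read as $0$ or $1$.

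\begin{lemma}\label{lem:test}
For $m\ge2$ and $0<\eta<1$ there is a list $H$ of $(m/\eta)^{O(1)}$ linear maps $\F_2^m\to\F_2^\ell$, with $\ell=O(\log(m/\eta))$, such that $K(e)=\Pr_{h\in H}[h(e)=0]$ satisfies
\[
\rk\big(\eta-e_iK(e)\big)\le(m/\eta)^{O(1)}\qquad(i=1,\dots,m).
\]
\end{lemma}

Call a kernel \emph{small} if its psd rank is at most $(m/\eta)^{O(1)}$, and write $M\sqsubseteq N$ if $N-M$ is small. We may add polynomially many such inequalities, and we may multiply an inequality by a small kernel a \emph{bounded} number of times. Every exponent below is an absolute constant.

\begin{proof}
\emph{The code.} Let $\lambda=1/100$, and let $D$ be a sufficiently large even constant. By the Gilbert--Varshamov bound there is a binary linear code of length $D$, dimension at least $3D/4$ and distance at least $2\lambda D$. By~\cite{friedman}, for all $N\ge N_0$ there is a $D$-regular graph on $N$ vertices whose non-trivial eigenvalues have modulus at most $2\sqrt{D-1}+1\le\lambda D$. Take $N=\max(m,N_0)$. The normalized adjacency matrix $A$ satisfies $\norm{A-J}\le\lambda$, where all entries of $J$ are $1/N$.

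Consider the assignments of bits to edges whose restriction to each vertex lies in the short code. They form a linear space of dimension at least $ND/2-ND/4\ge m$. By Gaussian elimination there is a linear encoding of $\F_2^m$ into this space in which each bit $e_i$ appears on some fixed edge.

Let $\chi_v(e)$ be one if the codeword of $e$ is non-zero on an edge at $v$, and zero otherwise. Equip $\R^N$ with the inner product $\ip\phi\psi=\frac1N\sum_v\phi_v\psi_v$, and put $\sigma=\frac1N\sum_v\chi_v$. By linearity, the kernel $\chi_v$ has at most $2^D$ distinct rows. Thus $\sigma$ and $1-\sigma$ are small.

\emph{Distance.} If $\chi_v=1$, then $\chi_u=1$ for at least $2\lambda D$ neighbours $u$ of $v$. So $\chi_v((A\chi)_v-2\lambda)$ is non-negative. It has at most $2^{D^2}$ distinct rows, and averaging over $v$ gives $2\lambda\sigma\sqsubseteq\ip\chi{A\chi}$. The matrix $J+\lambda I-A$ is psd. Therefore $\ip\chi{(J+\lambda I-A)\chi}$ is a sum of $N$ squares of kernels of rank at most $N2^D$. As $\chi_v^2=\chi_v$, this says $\ip\chi{A\chi}\sqsubseteq\sigma^2+\lambda\sigma$. Together these give $\lambda\sigma\sqsubseteq\sigma^2$, that is,
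\begin{equation}\label{eq:gap}
\sigma(1-\sigma)\sqsubseteq(1-\lambda)\sigma .
\end{equation}

\emph{The walk.} Put $P=\operatorname{diag}(1-\chi_v)$, $\psi_0=\mathbf 1$ and $\psi_{j+1}=PA\psi_j$. Then $\psi_j(v)$ is the probability that a random walk with $j$ vertices, starting at $v$, avoids the support of $\chi$. As a kernel it has rank at most $(D2^D)^j$. Let $\rho=1-\lambda(1-\lambda)$, let $k$ be the least integer with $N\rho^k\le\eta$, and set
\[
K=\norm{\psi_k}^2 .
\]
Note that $k=O(\log(m/\eta))$. The function $K$ has the required form: an element of $H$ is given by a vertex and two walks with $k$ vertices starting there, and it lists the codeword bits at the visited vertices.

As in~\cite{rv}, write $A=(1-\lambda)J+\lambda B$, where $B=J+(A-J)/\lambda$ is symmetric with $\norm B\le1$. For $\psi=\psi_j$ with $j<k$ we have the identities
\begin{align*}
(1-\lambda)\norm{PJ\psi}^2+\lambda\norm{PB\psi}^2-\norm{PA\psi}^2&=\lambda(1-\lambda)\norm{P(J-B)\psi}^2,\\
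\norm\psi^2-\norm{PB\psi}^2&=\norm{(I-P)B\psi}^2+\norm{(I-B^2)^{1/2}\psi}^2,\\
\norm\psi^2-\norm{J\psi}^2&=\norm{(I-J)\psi}^2 .
\end{align*}
Each squared norm here is a sum of $N$ squares of kernels of rank at most $N2^D(D2^D)^k$, and is therefore small. Since $\norm{PJ\psi}^2=(1-\sigma)\norm{J\psi}^2$, the first two identities give
\[
\norm{\psi_{j+1}}^2\sqsubseteq(1-\lambda)(1-\sigma)\norm{J\psi_j}^2+\lambda\norm{\psi_j}^2 .
\]
Multiply this by $\sigma$. Then use Eq.~\ref{eq:gap} multiplied by $\norm{J\psi_j}^2$, and the third identity multiplied by $\sigma$. The result is
\begin{equation}\label{eq:step}
\sigma\norm{\psi_{j+1}}^2\sqsubseteq\big((1-\lambda)^2+\lambda\big)\,\sigma\norm{\psi_j}^2=\rho\,\sigma\norm{\psi_j}^2 .
\end{equation}
The certificate for step $j$ does not use those of earlier steps, so their sizes add. Summing Eq.~\ref{eq:step} with weights $\rho^{k-1-j}$ yields $\sigma K\sqsubseteq\rho^k\sigma\sqsubseteq\rho^k$.

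Finally, let $v$ be an endpoint of the edge carrying $e_i$. Then $e_i\sqsubseteq\chi_v\sqsubseteq N\sigma$, and hence $e_iK\sqsubseteq N\sigma K\sqsubseteq N\rho^k\le\eta$.
\end{proof}

\subsection{General circuits}

Let $F$ have a circuit of size $s$, and let $0<\varepsilon<1$. Apply Lemma~\ref{lem:test} with $m=s$ and $\eta=\varepsilon/(2s)$, so that small now means psd rank $(s/\varepsilon)^{O(1)}$. Number the wires in topological order, inputs first. On $F^{-1}(1)\times F^{-1}(0)$ define
\[
K_t=K(\Delta_1,\dots,\Delta_t,0,\dots,0).
\]
The kernel $K_n(a,b)=\Pr_h[h(a,0)=h(b,0)]$ involves only the inputs.

\begin{lemma}\label{lem:circuit}
On $F^{-1}(1)\times F^{-1}(0)$ we have $\rk(\varepsilon-K_n)\le(s/\varepsilon)^{O(1)}$.
\end{lemma}
\begin{proof}
Each $K_t$ is small, being an average of $|H|$ non-negative kernels with at most $2^\ell$ distinct rows. Substituting the truncated wire vectors of $a$ and $b$ in Lemma~\ref{lem:test} gives $\Delta_iK_t\sqsubseteq\eta$ for all $i\le t$.

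Let $t>n$ be a gate with inputs $i,j<t$. The kernel $\Delta_i+\Delta_j-\Delta_t$ is non-negative and has at most four distinct rows. Moreover, $K_t=K_{t-1}$ wherever $\Delta_t=0$. Hence
\[
K_{t-1}-K_t=\Delta_t(K_{t-1}-K_t)\sqsubseteq\Delta_tK_{t-1}\sqsubseteq(\Delta_i+\Delta_j)K_{t-1}\sqsubseteq2\eta .
\]
The output wire $o$ has $\Delta_o=1$ everywhere, so $K_s=\Delta_oK_s\sqsubseteq\eta$. Adding these inequalities gives $K_n\sqsubseteq2s\eta=\varepsilon$.
\end{proof}

An algebraic identity now removes the remaining error.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that $\rk M_F\le s^C$ for every non-constant Boolean function $F$ with a circuit of size $s$.
\end{theorem}
\begin{proof}
Take $\varepsilon=1/n$ and write $d=d_H=\sum_{i\le n}\Delta_i$. Direct expansion verifies
\begin{equation}\label{eq:exact}
(n-1)(d-1)=(n-1)K_n\,d(d-1)+(1-nK_n)(d-1)^2+(1-K_n)(d-1)(n-d).
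\end{equation}
The kernels $K_n$, $\;d(d-1)=\sum_{i\ne j}\Delta_i\Delta_j$, $\;(d-1)^2$ and $n-d=\sum_i(1-\Delta_i)$ are small. So is $1-nK_n$, by Lemma~\ref{lem:circuit}. It remains to treat $(1-K_n)(d-1)$. This is the average over $h\in H$ of the kernel that equals $d-1$ where $h(a,0)\ne h(b,0)$ and vanishes elsewhere.

Fix $h$ and two distinct values of $h(a,0)$ and $h(b,0)$. This defines one of at most $4^\ell$ rectangles, on which a fixed parity of input bits differs between $a$ and $b$. We refine it by the usual binary search~\cite{kw}. Split the support of the parity into two halves, and fix the parities of $a$ and $b$ on the first half. On each of the four resulting rectangles, the parities differ on a fixed half. After $\lceil\log_2n\rceil$ rounds we have at most $4n^2$ rectangles, each with a fixed $i$ such that $\Delta_i=1$. There $d-1=\sum_{j\ne i}\Delta_j$ has psd rank at most $2n$.

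Thus all three terms in Eq.~\ref{eq:exact} have psd rank $(sn)^{O(1)}$, and $n\le s$.
\end{proof}

Theorem~\ref{thm:main}, Eq.~\ref{eq:blocks} and Lemma~\ref{lem:lrrn} give the simulation.

\begin{corollary}\label{cor:main}
Let $F$ have a circuit of size $s$. For every $\mu<1/2$ there is a semidefinite LRRN with one hidden layer that certifies radius $\mu$ for $F$. Its size is $s^{O(1)}$, independently of $\mu$ and of the depth of the circuit.
\end{corollary}

\subsection{Feed-forward networks and the converse}

A factorization also yields a network without feedback. We move gradually from $x$ to $g(x)$, as in~\cite{goujon}, and carry the factors along at an amplitude so small that they need not be supplied. This use of a catalyst comes from quantum query algorithms~\cite{bjy}. The rescaling of the factors is a simple form of a result in~\cite{bdp}. Below, $\delta\xi$ denotes $\xi(x)-\xi(y)$.

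\begin{lemma}\label{lem:ff}
Let $R\ge1$ and $0<\varepsilon<1$. Suppose that $\norm x,|g(x)|\le R$ on $X$ and $\rk S_g\le r$. Then there is a semidefinite feed-forward network with $|f-g|\le\varepsilon$ on $X$ whose size, biases and intermediate values on $X$ are bounded by a polynomial in $n,r,R,1/\varepsilon$.
\end{lemma}
\begin{proof}
Compress all factors to the sum of the ranges of the $U_x$, and choose $\bar U$ of maximal determinant in the convex hull of the $U_x$. Replacing $U_x$ by $\bar U^{-1/2}U_x\bar U^{-1/2}$ and $V_y$ by $\bar U^{1/2}V_y\bar U^{1/2}$, we may assume $\bar U=I$. Maximality gives $\tr U_x\le r$. Also $\tr V_y=\ip{\bar U}{V_y}\le\max S_g\le4R^2$. Thus $\norm{(U_x,V_x)}\le\Gamma:=r+4R^2$. Since $S_g(x,x)=0$, we have $U_xV_x=0$ and $\ip{\delta U}{\delta V}=-2S_g$.

Put $\theta=\varepsilon/(2\Gamma)$, $L=\lceil R/(\varepsilon\theta^4)\rceil$ and $\tau=1/(8L\theta^2)$. For $0\le j\le L$ define
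\begin{align*}
\xi_j(x)&=(1+\tau^2)^{-j/2}\Big(\sqrt{1-j/L}\,x,\ \sqrt{j/L}\,g(x),\ \theta U_x,\ \theta V_x\Big),\\
\zeta_j(x)&=(1+\tau^2)^{-j/2}\Big(\sqrt{1-j/L}\,x,\ \sqrt{j/L}\,g(x),\ \theta(U_x-\tau V_x),\ \theta(V_x-\tau U_x)\Big).
\end{align*}
Taking positive parts of the two matrix blocks maps $\zeta_j(x)$ to $\xi_j(x)$. Furthermore,
\[
\norm{\delta U-\tau\delta V}^2+\norm{\delta V-\tau\delta U}^2=(1+\tau^2)\big(\norm{\delta U}^2+\norm{\delta V}^2\big)+8\tau S_g .
\]
Let $\xi_j'$ denote the first two blocks of $\xi_j$. Since $8\tau\theta^2=1/L$, the multiples of $S_g$ cancel, and
\[
\norm{\delta\xi_j}^2=\norm{\delta\zeta_{j+1}}^2+\frac{\tau^2}{1+\tau^2}\norm{\delta\xi_j'}^2 .
\]
An isometry between subsets of Euclidean spaces extends to an affine isometry of their affine hulls. Composing it with orthogonal projections gives an affine map of norm at most one that sends $\xi_j(x)$ to $\zeta_{j+1}(x)$ for all $x\in X$.

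Run these $L$ layers from $(x,0,0,0)$ and output the second block. The starting point is within $\theta\Gamma=\varepsilon/2$ of $\xi_0(x)$, and this error cannot grow. The shrinking factor contributes at most $RL\tau^2/2=R/(128L\theta^4)\le\varepsilon/2$. All $\xi_j(x)$ and $\zeta_j(x)$ are polynomially bounded, hence so are the biases and the actual states.
\end{proof}

\begin{lemma}\label{lem:converse}
Let $f$ be a semidefinite LRRN or feed-forward network of size $u$. Then $\rk S_f=O(u)$ on every finite set of inputs.
\end{lemma}
\begin{proof}
For any $\R^p$-valued function $\xi$ we have $\rk\norm{\delta\xi}^2\le2p$. This covers the loss of squared distance in an affine map $W$ of norm at most one, which is $\norm{(I-W^TW)^{1/2}\delta\xi}^2$. For a matrix block $P=P_+-P_-$, the loss in the projection is
\[
\norm{\delta P}^2-\norm{\delta P_+}^2=\norm{\delta P_-}^2+2\ip{P_+(x)}{P_-(y)}+2\ip{P_-(x)}{P_+(y)} .
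\]
Summing over the layers settles the feed-forward case.

For an LRRN let $\Lambda_k=\nabla_{z_k}E$ at the minimizer. It lies in the dual cone of $\sC_k$ and is orthogonal to $z_k$. Hence
\[
-\ip{\delta\Lambda_k}{\delta z_k}=\ip{\Lambda_k(x)}{z_k(y)}+\ip{z_k(x)}{\Lambda_k(y)}
\]
has psd rank at most $2\dim z_k$. Put $G_k=\norm{\delta z_{k-1}}^2-\norm{\delta z_k}^2$ for $1\le k\le L$, and $G_{L+1}=0$. Differentiating Eq.~\ref{eq:energy} gives
\[
G_k-G_{k+1}=-\ip{\delta\Lambda_k}{\delta z_k}+\norm{W_{k-1}^T\delta z_k-\delta z_{k-1}}^2+\norm{W_k\delta z_k-\delta z_{k+1}}^2,
\]
where the last term is absent for $k=L$. Now $\sum_kk(G_k-G_{k+1})=\norm{x-y}^2-\norm{\delta z_L}^2$, and the output layer is affine of norm at most one.
\end{proof}

\begin{theorem}\label{thm:equiv}
For non-constant $F:\{0,1\}^n\to\{0,1\}$, each of the following numbers is bounded by a fixed polynomial in each of the others:
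\begin{enumerate}
\item[(i)] the circuit size of $F$;
\item[(ii)] $n+\rk M_F$;
\item[(iii)] the least size of a semidefinite LRRN, of any depth and with arbitrary real weights, that certifies radius $1/4$ for $F$;
\item[(iv)] the least size of a semidefinite feed-forward network that certifies radius $1/4$ for $F$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} bounds (ii) in terms of (i). Eq.~\ref{eq:blocks} and Lemmas~\ref{lem:lrrn} and~\ref{lem:ff} bound (iii) and (iv) in terms of (ii).

Let $f$ be a network of size $u$ as in (iii) or (iv). It changes sign on the cube, so $|f|\le\sqrt n$ there. Lemmas~\ref{lem:converse} and~\ref{lem:ff} give a feed-forward network within $1/8$ of $f$ on the cube, with size and numerical range $u^{O(1)}$. After its weights are rounded, each layer can be evaluated to inverse polynomial accuracy by a circuit of size $u^{O(1)}$. For $P\mapsto P_+$, apply to $P$ a polynomial of degree $u^{O(1)}$ that approximates the ReLU on the relevant interval. The exact layers are 1-Lipschitz, so the errors only add. Keeping their sum below $1/8$ determines the sign of $f$, and hence $F$.
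\end{proof}

\begin{remark}
The first half of this proof, with accuracy $\varepsilon$ in Lemma~\ref{lem:ff}, gives feed-forward networks of size $(s/\varepsilon)^{O(1)}$ that certify radius $1/2-\varepsilon$.
\end{remark}

\begin{remark}
The equivalence of (i) and (ii) does not mention networks. It says that a language has polynomial-size circuits exactly when its matrices $M_F$ have polynomial psd rank. By~\cite{fiorini}, $\log_2\rk M$ is, up to an additive constant, the number of qubits a one-way protocol with non-negative outputs needs to compute $M$ in expectation. The Karchmer--Wigderson theorem~\cite{kw} characterizes circuit depth by the cost of finding a coordinate where $a$ and $b$ differ. Theorem~\ref{thm:equiv} characterizes the logarithm of circuit size, up to constant factors and an additive $O(\log n)$, by the quantum cost of computing the number of such coordinates minus one in expectation.
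\end{remark}

\section{Classification and Learning with Semidefinite LRRNs}

We give two applications beyond the cube. They are stated for LRRNs, and by Lemma~\ref{lem:ff} they also hold for semidefinite feed-forward networks.

\subsection{Real-valued data}

A classifier that happens to be robust on the data can be replaced by one that certifies its robustness. The loss in the radius depends only on the dimension, and not on the depth or the weights of the original classifier.

\begin{corollary}\label{cor:real}
Let $X_0,X_1\subset[0,1]^n$ be non-empty and let $q\ge1$ be an integer. Suppose a circuit of size $s$ reads points of $\{0,1/q,\dots,1\}^n$ in binary and outputs $i$ at every such point within $\ell_\infty$ distance $2/q$ of $X_i$. Then a semidefinite LRRN with one hidden layer and size $(sq)^{O(1)}$ certifies the Euclidean radius $1/(3q\sqrt n)$ for $X_1,X_0$.
\end{corollary}
\begin{proof}
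Measure lengths in units of $1/q$, which only rescales slack kernels. Put $T=8n$ and round the data to the nearest points of $\frac1T\mathbb Z^n$. This gives finite sets $X_i'$ and moves each point by at most $1/(16\sqrt n)$. For $0\le j<T$ let $\pi_j(x)=\lfloor x+j/T\rfloor$, coordinate-wise. The circuit outputs $i$ on $\pi_j(X_i')$.

Writing coordinates in unary increases the circuit size polynomially and turns Hamming distance into $\ell_1$ distance. By Theorem~\ref{thm:main}, $\norm{\pi_j(a)-\pi_j(b)}_1-1$ has psd rank $(sq)^{O(1)}$ on $X_1'\times X_0'$. Each $\pi_j$ is monotone in every coordinate, and the mean of $\pi_j(x)$ over $j$ is $x$. The average of these kernels is therefore $\norm{a-b}_1-1$. For each coordinate $l$, add the non-negative kernel
\[
n(a_l-b_l)^2-|a_l-b_l|+\frac1{4n},
\]
which has at most $qT+1$ distinct rows. The sum is $n\norm{a-b}^2-3/4$.

By Eq.~\ref{eq:blocks} and Lemma~\ref{lem:lrrn}, every radius below $\sqrt3/(4\sqrt n)$ can be certified on the rounded data. The network is 1-Lipschitz and $\sqrt3/4-1/16>1/3$, which proves the claim.
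\end{proof}

\subsection{Supervised learning}

A large margin makes linear classifiers easy to learn, and one may hope that the same is true of a large certified radius. Fix $\mu>0$ and consider the following problem. The learner receives a size bound $u$ and labelled samples from an unknown distribution on the unit ball. It is promised that some semidefinite LRRN of size at most $u$ certifies radius $\mu$ for the two classes. In time polynomial in $u$, and with probability at least $2/3$, it must return a predictor of any efficiently computable form with error at most $1/4$.

\begin{theorem}\label{thm:learn}
For $\mu>1/\sqrt2$ the perceptron solves this problem. If one-way functions exist, then for every $\mu<1/\sqrt2$ no algorithm solves it, even for LRRNs with one hidden layer.
\end{theorem}
\begin{proof}
Let $\mu>1/\sqrt2$, and let $a,b$ be independent random points of the two classes, with arbitrary distributions. Each has variance at most one, so
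\[
4\mu^2\le\mathbb E\norm{a-b}^2\le\norm{\mathbb Ea-\mathbb Eb}^2+2 .
\]
The convex hulls of the classes are thus at distance at least $\sqrt{4\mu^2-2}$. The perceptron with a bias term makes $O(1/(4\mu^2-2))$ mistakes, and the usual online-to-batch conversion applies.

Now let $\mu<1/\sqrt2$, and fix $\varepsilon>0$ with $2\mu^2<1-\varepsilon$. Given $n$ and $s$, take the list $H$ used in Lemma~\ref{lem:circuit}. It does not depend on the circuit, and it can be generated in expected polynomial time by sampling a regular graph and checking its eigenvalues. Encode $x\in\{0,1\}^n$ as the vector $\Phi(x)$, indexed by $H\times\F_2^\ell$, that equals $|H|^{-1/2}$ at the positions $(h,h(x,0))$ and vanishes elsewhere. These are unit vectors, and they are distinct by Lemma~\ref{lem:test}.

For every $F$ with a circuit of size $s$, on $F^{-1}(1)\times F^{-1}(0)$,
\[
\norm{\Phi(a)-\Phi(b)}^2-2(1-\varepsilon)=2(\varepsilon-K_n).
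\]
Lemma~\ref{lem:circuit}, Eq.~\ref{eq:blocks} and Lemma~\ref{lem:lrrn} give an LRRN with one hidden layer and size $s^{O(1)}$ that certifies radius $\mu$ on the encoded cube. A learner run on examples $(\Phi(x),F(x))$ with uniform $x$ would therefore predict every function with polynomial-size circuits. This would break pseudorandom functions, which exist if one-way functions do~\cite{ggm,hill}.
\end{proof}

\section{Conclusion}

With semidefinite activations, the Lipschitz guarantee of a lifted network costs only a polynomial on Boolean data. One regression/reconstruction layer simulates any circuit with a radius arbitrarily close to optimal, and the psd rank of $d_H-1$ determines circuit size up to a polynomial. The same expressiveness rules out efficient distribution-free learning below the margin $1/\sqrt2$, assuming one-way functions.

Diagonal factors in Lemmas~\ref{lem:lrrn} and~\ref{lem:ff} would give networks with ordinary ReLU and linear units. Our factors are not diagonal, because the eigenvalue bound of the expander enters through squares. It remains open whether $M_F$ also has non-negative rank polynomial in the circuit size of $F$.

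\end{document}
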